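# Sharp Efficiency Limits for Doubly Robust Quadratic Inference Functions in Stationary Longitudinal Cluster Randomized Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust quadratic inference functions (DR-QIF) were recently proposed for cluster randomized trials, with simulated efficiency gains of up to 3.5% over doubly robust generalized estimating equations (DR-GEE). That work leaves open how much any estimator, linear or not, could gain. We give sharp large-sample answers when the cluster size and number of periods are fixed and outcomes are strictly stationary given arm and baseline covariates.

If outcomes are driven by random intercepts and a reversible latent Markov chain with nonnegative spectrum and a spectral gap, no regular estimator has an efficiency ratio over DR-GEE above $\Gamma\approx1.139$. This constant is best possible. Without reversibility there is no finite ceiling, even when the correlation is exactly AR(1).

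We quantify the second fact for a constant effect and additive errors independent of arm and covariates. For latent Markov errors with AR(1) correlation, we find the sharp ceiling in closed form as a function of the chain's maximal correlation. When the period means follow a linear AR(1) model with a positive coefficient and i.i.d. innovations, independently of the within-period deviations, DR-QIF is efficient if and only if the innovations are Gaussian. In that model the supremum of the gain over DR-QIF is exactly $B$ when the standardized Fisher information of the innovations is at most $B$. It is asymptotic to an explicit multiple of $\log B$ when the product of that information and the kurtosis is at most $B$.

## 1 Introduction

Longitudinal cluster randomized trials (CRTs) assign treatment to groups and then measure their members over several periods. Marginal effects are commonly estimated by generalized estimating equations (GEE; Liang and Zeger, 1986). Quadratic inference functions (QIF; Qu, Lindsay and Li, 2000) seek more precision by combining several estimating equations, one for each basis matrix. Yu (2026) applied QIF to doubly robust pseudo-outcomes (Robins, Rotnitzky and Zhao, 1994). The largest efficiency ratio of DR-QIF over DR-GEE reported there is 1.035, with eight periods and temporal correlation 0.7. Lyu and Wang (2026) developed QIF for stepped-wedge trials, and noted that their optimality results concern their own class of estimators and not the semiparametric bound.

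For linear estimators, the available gain is classical. Chipman, Kadiyala, Madansky and Pratt (1968) showed that under nonnegative AR(1) correlation the sample mean is about 88% efficient at worst, relative to generalized least squares (GLS). Ginovyan (2026) surveys the linear theory. If only the means are known to be constant over time, optimal linear weighting is efficient (Chamberlain, 1987).

Stationary mixed models, however, make the whole outcome distribution constant over time, and this supplies nonlinear moment conditions. The closest earlier work is Peng and Schick (2005), which follows Bickel, Ritov and Wellner (1991). They constructed efficient estimators for a bivariate law with equal marginals and showed that the gains can be considerable. Their model is the two-period case of ours without treatment or covariates. At the other extreme, for one long path of an unrestricted Markov chain, the sample mean is already efficient (Greenwood and Wefelmeyer, 1995). We know of no sharp bounds on the nonlinear gain for many short paths.

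In this paper, we derive such bounds under conditional stationarity. The efficiency bound itself is a projection of the Peng–Schick type (Proposition 1), and our contribution is to determine how small it can be. The classical linear ceiling extends to all regular estimators for reversible latent chains with nonnegative spectrum and a spectral gap (Theorem 3). For a constant effect and additive errors with AR(1) correlation, we give the sharp ceiling over latent chains of bounded maximal correlation (Theorem 4). For linear AR(1) errors, we give two sharp ceilings in terms of the innovation law (Theorem 5). The examples behind the last two theorems show that a doubly robust estimator can beat DR-QIF by any factor while the AR(1) working correlation is correct.

## 2 Data Structure, Causal Estimand, and Assumptions

### 2.1 Data Structure and Estimand

We observe $N$ i.i.d. clusters $(X,A,\mathbf Y_1,\dots,\mathbf Y_T)$. Here $X$ collects the baseline covariates of the whole cluster, $A\in\{0,1\}$ is its treatment, and $\mathbf Y_t\in\mathbb R^n$ holds its outcomes in period $t$. Both $n\ge1$ and $T\ge2$ stay fixed as $N\to\infty$. Write $\bar Y_t$ for the average of the entries of $\mathbf Y_t$, and put

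$$\bar Y=\frac1T\sum_{t=1}^T\bar Y_t,\qquad \mathbf Y^-=(\mathbf Y_1,\dots,\mathbf Y_{T-1}),\qquad \mathbf Y^+=(\mathbf Y_2,\dots,\mathbf Y_T).$$

The superscripts $\pm$ have the same meaning for other sequences.

Let $\pi(X)=\Pr(A=1\mid X)$ and $Q_a(X)=E(\bar Y\mid A=a,X)$. Let $P_{a,x}$ be the law of the outcomes given $A=a$ and $X=x$. The estimand is

$$\theta_0=E\{Q_1(X)-Q_0(X)\}.$$

It is the average treatment effect under consistency, conditional exchangeability and no interference between clusters.

### 2.2 Assumptions

**Assumption 1 (Overlap and moments).** The propensity score $\pi(X)$ is bounded away from 0 and 1, and $E\bar Y_t^2<\infty$ for all $t$.

**Assumption 2 (Stationarity).** Given $(X,A)$, the vectors $\mathbf Y^-$ and $\mathbf Y^+$ have the same law.

The true law satisfies both assumptions throughout. The model $\mathcal M$ consists of all laws with overlap and integrable period means that satisfy Assumption 2. Every further condition below describes the true law and is not known to the analyst. In particular, Theorems 4 and 5 use the following one.

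**Assumption 3 (Constant effect and additive errors).** We have $\mathbf Y_t=\mathbf q_A(X)+\mathbf e_t$, where $(\mathbf e_1,\dots,\mathbf e_T)$ has mean zero and is independent of $(X,A)$. Moreover $Q_1(X)-Q_0(X)=\theta_0$.

We write $\varepsilon_t$ for the average of the entries of $\mathbf e_t$, and $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$.

**Remark 1 (Role of stationarity).** DR-QIF needs only an average effect that is constant over periods, which is weaker than Assumption 2. Our variance lower bounds remain valid in any model containing $\mathcal M$. They also cover additive period effects, since we may reveal these to the analyst. Our improvements over DR-QIF do rely on Assumption 2.

### 2.3 DR-GEE and DR-QIF Revisited

Let $W=A/\pi(X)-(1-A)/\{1-\pi(X)\}$. The pseudo-outcomes are

$$\phi_t=W\{\bar Y_t-Q_A(X)\}+Q_1(X)-Q_0(X),\qquad \phi=\frac1T\sum_t\phi_t .$$

DR-GEE averages the fitted values $\hat\phi_i$ over clusters. With both nuisance models correct, its asymptotic variance is $\sigma^2_{\rm GEE}=\operatorname{Var}\phi$.

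DR-QIF uses the identity and AR(1) adjacency basis matrices. With unit working variances, its asymptotic variance (Yu, 2026) is

$$\sigma^2_{\rm QIF}=\min\Big\{\operatorname{Var}\sum_tw_t\phi_t:\ w\in\operatorname{span}\{\mathbf 1,(1,2,\dots,2,1)\},\ \sum_tw_t=1\Big\}.$$

For a sequence with covariance matrix $(\lambda^{|s-t|})$, the GLS weights are

$$w=\frac{(1,1-\lambda,\dots,1-\lambda,1)}{T-(T-2)\lambda},\tag{1}$$

which lie in this span. With $k=(1+\lambda)/(1-\lambda)$, the sample mean and the GLS combination have variances

$$V_{\rm mean}(\lambda)=\frac kT-\frac{(k^2-1)(1-\lambda^T)}{2T^2},\qquad V_{\rm gls}(\lambda)=\frac{k}{k+T-1}.\tag{2}$$

## 3 Nonlinear Extended Scores

### 3.1 Definition

For a bounded measurable function $h$, let

$$d_h=h(X,A,\mathbf Y^+)-h(X,A,\mathbf Y^-).$$

Assumption 2 gives $E(d_h\mid X,A)=0$, whatever the nuisance models. Fix a sequence $h_1,h_2,\dots$ that is uniformly dense in the continuous functions of compact support, and put $\mathbf d=(d_{h_1},\dots,d_{h_J})^\top$. Optimal weighting of the extended score $(\hat\phi-\theta,\mathbf d)$ gives

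$$\hat\theta_J=\hat\theta_{\rm GEE}-\hat\beta^\top\bar{\mathbf d}.\tag{3}$$

Here $\bar{\mathbf d}$ is the sample mean of the $\mathbf d_i$, and $\hat\beta$ is the minimum-norm least squares slope of $\hat\phi_i$ on $\mathbf d_i$, fitted with an intercept.

### 3.2 Semiparametric Efficiency Bound

For a law $P$ of the outcomes under which $\mathbf Y^-$ and $\mathbf Y^+$ are equal in law, define

$$v(P)=\inf_h\operatorname{Var}_P\{\bar Y+h(\mathbf Y^+)-h(\mathbf Y^-)\}.$$

The infimum is the same over bounded and over square-integrable $h$. Put

$$\sigma_*^2=\operatorname{Var}\{Q_1(X)-Q_0(X)\}+E\left\{\frac{v(P_{1,X})}{\pi(X)}+\frac{v(P_{0,X})}{1-\pi(X)}\right\}.\tag{4}$$

**Proposition 1 (Efficiency bound).** *Let Assumptions 1 and 2 hold.*

*(i) If $\hat\theta$ is regular in $\mathcal M$, the limit law of $\sqrt N(\hat\theta-\theta_0)$ has variance at least $\sigma_*^2$. This holds even when $\pi$ is known.*

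*(ii) If DR-GEE is consistent and $N^{-1}\sum_i\hat\phi_i^2=O_p(1)$, then $\hat\theta_J$ is consistent. Thus it inherits double robustness.*

*(iii) Suppose $N^{-1/2}\sum_i(\hat\phi_i-\phi_i)$ and $N^{-1}\sum_i(\hat\phi_i-\phi_i)^2$ tend to zero in probability, where $\phi_i$ is the value of $\phi$ in cluster $i$. Then $\sqrt N(\hat\theta_J-\theta_0)\to\mathcal N(0,\sigma_J^2)$ in law for each $J$, and $\sigma_J^2\downarrow\sigma_*^2$ as $J\to\infty$.*

The conditions in (iii) are the usual consequences of two correct nuisance models. So $\sigma^2_{\rm GEE}/\sigma_*^2$ and $\sigma^2_{\rm QIF}/\sigma_*^2$ measure exactly how far the two estimators can be improved.

Under Assumption 3, write $v$ for the value of $v(P)$ at the error law. Then

$$\sigma_*^2=E(W^2)\,v,\qquad \operatorname{Var}\sum_tw_t\phi_t=E(W^2)\operatorname{Var}\sum_tw_t\varepsilon_t,\tag{5}$$

so both ratios depend on the error law alone.

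## 4 Sharp Limits on Efficiency

### 4.1 Latent Markov Structure

Let $(Z_t)$ be a stationary Markov chain. Its transition operator $\mathsf Pg(Z_1)=E\{g(Z_2)\mid Z_1\}$ acts on the Hilbert space $\mathcal H$ of centered square-integrable functions. The norm $\|\mathsf P\|$ is the maximal correlation between consecutive states.

For $0<r<1$, call an outcome law *$r$-Markov* if $\mathbf Y_t=F(Z_t)$ for some function $F$ and some such chain with $\|\mathsf P\|\le r$. Call it *positive $r$-Markov* if $\mathsf P$ is also self-adjoint and positive semidefinite. Self-adjointness means that the chain is reversible. The outcomes themselves need not form a Markov chain.

**Lemma 2 (The bound for a Markov chain).** *For an $r$-Markov law $P$, write $\bar Y_t-E\bar Y_t=f(Z_t)$ with $f\in\mathcal H$, and let $\mathsf K=\sum_{j\ge0}\mathsf P^j+\sum_{j\ge1}\mathsf P^{*j}$. Then $\mathsf K$ is positive semidefinite and*

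$$v(P)\ge\langle f,\mathsf K(\mathsf K+T-1)^{-1}f\rangle.$$

*Equality holds if $Z_t$ is a function of $\mathbf Y_t$.*

This is the formula for $V_{\rm gls}$ in (2), with the number $k$ replaced by an operator.

### 4.2 A Universal Ceiling under Reversibility

Define

$$\Gamma=\sup_{x>0}\Big(1+\frac2x\Big)\Big(1-\frac{1-e^{-x}}x\Big)\approx1.139 .$$

**Theorem 3 (Reversible dynamics).** *Let Assumptions 1 and 2 hold, and let each $P_{a,x}$ be a mixture of positive $r$-Markov laws. Then*

$$\sigma^2_{\rm GEE}\le\max_{0\le\lambda\le r}\frac{V_{\rm mean}(\lambda)}{V_{\rm gls}(\lambda)}\;\sigma_*^2\le\Gamma\sigma_*^2 .$$

*The first constant is attained for each $T$ and $r$. No number smaller than $\Gamma$ works for all $T$ and $r$.*

*Proof sketch.* The spectral theorem and Lemma 2 reduce the comparison to scalar AR(1) sequences. The full proof is in Appendix A.3.

**Remark 2 (Models covered).** The theorem covers stationary generalized linear mixed models with any link, arbitrary time-invariant random effects, and finitely many independent Gaussian AR(1) random effects with coefficients in $[0,r]$. To see this, mix over the time-invariant effects. Let $Z_t$ consist of the AR(1) effects and the independent noise that generates the outcomes. Its transition operator is a tensor product of Mehler operators, with eigenvalues $\lambda^j$, and an averaging projection. Binary and count outcomes are therefore included.

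### 4.3 The Ceiling without Reversibility

For $0\le\rho\le r<1$ with $r>0$, put $q=\rho/r$ and

$$\Delta=\sqrt{(1-r^2)\{T^2-(T-2)^2r^2\}},\qquad z=\frac{T+(T-2)r^2-\Delta}{2(T-1)r},\qquad b_*=\frac{q-z^{T-1}}{1-qz^{T-1}}.$$

Define

$$V_*(\rho,r)=\frac{1-r^2}{\Delta}\cdot\frac{1+zb_*}{1-zb_*}.\tag{6}$$

**Theorem 4 (General latent dynamics).** *Under Assumptions 1–3, consider all $r$-Markov error laws with $\operatorname{Corr}(\varepsilon_s,\varepsilon_t)=\rho^{|s-t|}$ for $1\le s,t\le T$. Over this class,*

$$\sup\frac{\sigma^2_{\rm QIF}}{\sigma_*^2}=\frac{V_{\rm gls}(\rho)}{V_*(\rho,r)},\qquad \sup\frac{\sigma^2_{\rm GEE}}{\sigma_*^2}=\frac{V_{\rm mean}(\rho)}{V_*(\rho,r)}.$$

*For $r>\rho$, both suprema are approached by finite-state chains. The first equals 1 at $r=\rho$, and tends to infinity as $r\uparrow1$ with $\rho$ and $T$ fixed.*

*Proof sketch.* A unitary dilation of $\mathsf P/r$ turns Lemma 2 into a moment problem on the circle, which the Schwarz lemma solves. The nearly extremal chains advance around a cycle with probability $r$ and otherwise restart uniformly. The full proof is in Appendix A.4.

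For $T=2$ both suprema reduce to $(1-\rho^2)/(1-r^2)$. In that design DR-QIF coincides with DR-GEE, yet the available gain is unbounded as $r\uparrow1$.

### 4.4 Linear AR(1) Errors

**Assumption 4 (Linear autoregression).** For some $0<\rho<1$,

$$\varepsilon_t=\sum_{j\ge0}\rho^j\eta_{t-j},$$

where the $\eta_t$ are i.i.d. with mean zero and variance $\sigma_\eta^2\in(0,\infty)$. The sequence of deviations $\mathbf e_t-\varepsilon_t\mathbf 1$ is independent of the sequence $(\varepsilon_t)$.

The last condition is automatic when $n=1$. If $\eta$ has an absolutely continuous density $p_\eta$, let $\mathcal I=\sigma_\eta^2\int (p_\eta')^2/p_\eta$ be its standardized Fisher information. Otherwise let $\mathcal I=\infty$. Also put

$$\kappa=\frac{E\eta^4}{\sigma_\eta^4},\qquad T_\rho=T-1+\frac{1+\rho}{1-\rho},\qquad R=\frac{\sigma^2_{\rm QIF}}{\sigma_*^2}\in[1,\infty].$$

**Theorem 5 (Linear dynamics).** *Let Assumptions 1–4 hold, with $T$ and $\rho$ fixed. The suprema below are over innovation laws.*

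*(i) $R=1$ if and only if $\eta$ is Gaussian.*

*(ii) For every $B\ge1$, $\ \sup\{R:\mathcal I\le B\}=B$.*

*(iii) If $\mathcal I\kappa\le B$ with $B>1$, and $L=\lceil\log B/\{2\log(1/\rho)\}\rceil$, then*

$$R\le\frac{T-1+\{\sqrt L+(1-\rho)^{-1}\}^2}{T_\rho}.$$

*Moreover, as $B\to\infty$,*

$$\sup\{R:\mathcal I\kappa\le B\}=\{1+o(1)\}\frac{\log B}{2T_\rho\log(1/\rho)}.$$

*(iv) If $\rho<1/2$ and $\eta=\pm1$ with equal probabilities, then $\sigma_*^2=0$.*

*The lower bounds on the suprema in (ii) and (iii) are obtained with two-component normal mixtures. Each uses one moment condition, chosen for that law, in addition to those of DR-QIF.*

*Proof sketch.* For the upper bounds we construct scores orthogonal to every $d_h$. For the examples, the innovations are rare shocks plus small Gaussian noise. The level of the outcome then reveals how long ago the last shock occurred, so a short record carries information about many earlier periods. The full proof is in Appendix A.5.

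**Remark 3 (Relation to adaptive estimation).** The factor $\mathcal I$ is the familiar gain of adaptive estimation when the errors are known to be symmetric (Stone, 1975). Part (ii) shows that stationarity alone can deliver nearly all of it, with no knowledge of the error shape or of the autoregression. Part (iii) shows that at bounded kurtosis only a logarithmic gain remains. Part (i) rests on the classical characterization of the normal law by linear backward regression (Kagan, Linnik and Rao, 1973; see also Weiss, 1975).

## 5 Numerical Illustration

The longitudinal simulation of Yu (2026) has five individuals per cluster, within-individual correlation $\rho^{|s-t|}$ and between-individual correlation 0.05. The period means therefore have covariance proportional to $\rho^{|s-t|}+0.2$.

Take the errors to be Gaussian, and let $\psi=\sum_tw_t\varepsilon_t$ with the weights (1) at $\lambda=\rho$. This variable has the same covariance with every individual error, so $(\psi,\mathbf e^-)$ and $(\psi,\mathbf e^+)$ have the same law. Hence $\psi$ is orthogonal to every $d_h$, and DR-QIF is efficient. The best possible ratio over DR-GEE is $\{V_{\rm mean}(\rho)+0.2\}/\{V_{\rm gls}(\rho)+0.2\}$, shown in Table 1.

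**Table 1.** Efficiency ratio over DR-GEE in that design with Gaussian errors.

| $T$ | $\rho$ | Reported for DR-QIF at $N=120$ | Asymptotic limit for any regular estimator |
|---|---|---|---|
| 4 | 0.4 | 1.007 | 1.016 |
| 4 | 0.7 | 1.012 | 1.028 |
| 8 | 0.4 | 0.989 | 1.015 |
| 8 | 0.7 | 1.035 | 1.049 |

Table 2 evaluates Theorem 4. Every column has the same AR(1) correlation matrix for the period means, so DR-QIF has the same ratio, 1.07, over DR-GEE throughout.

**Table 2.** Sharp ceilings for $T=8$ and $\rho=0.7$.

| Bound $r$ on maximal correlation | 0.70 | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| Ratio over DR-GEE | 1.07 | 1.25 | 1.94 | 3.52 | 16.7 |
| Ratio over DR-QIF | 1.00 | 1.16 | 1.81 | 3.29 | 15.5 |

## 6 Discussion

The correlation matrix does not determine how far DR-QIF can be improved. With Gaussian errors, the design that produced a 3.5% gain permits at most 4.9%. For the mixed models of Remark 2, the efficiency ratio over DR-GEE stays below about 1.14 for every regular estimator and every number of periods. Irreversible dynamics, such as outbreaks followed by gradual recovery, permit arbitrarily large gains.

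These results concern the limit in $N$ at a fixed law. They do not say how many clusters (3) needs to realize a given gain, and extra moment conditions may hurt in small trials. The examples with large gains are also extreme. At $T=8$ and $\rho=0.7$, the leading term in Theorem 5(iii) is only $(\log B)/9.04$. Finally, the extra moment conditions can cause bias if the outcome distribution drifts. Sharp limits under bounded drift, unequal cluster sizes and stepped-wedge allocation are not addressed here.

## Appendix A Proofs of Main Results

We use two elementary facts.

First, if $\sum_tg_t=0$ as functions, then

$$\sum_{t=1}^Tg_t(Z_t)=h(Z^+)-h(Z^-),\qquad h(z_1,\dots,z_{T-1})=-\sum_{t<T}(g_1+\dots+g_t)(z_t).\tag{7}$$

In particular, $\bar Y$ may be replaced in the definition of $v(P)$ by any $\sum_tw_t\bar Y_t$ with $\sum_tw_t=1$.

Second, suppose that $S\neq0$ is centered, square-integrable and orthogonal to every $h(\mathbf Y^+)-h(\mathbf Y^-)$. Then the Cauchy–Schwarz inequality gives

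$$v(P)\ge\{E(S\bar Y)\}^2/ES^2.\tag{8}$$

### A.1 Proof of Proposition 1 (Efficiency Bound)

*Step 1: The projection.* Put $s_0=Q_1(X)-Q_0(X)-\theta_0$ and $\bar e=\bar Y-Q_A(X)$, so that $\phi-\theta_0=s_0+W\bar e$. Conditioning on $(X,A)$ gives

$$\operatorname{Var}(\phi+d_h)=Es_0^2+E\{W^2\operatorname{Var}(\bar Y+d_h/W\mid X,A)\}\ge\sigma_*^2 .$$

Both $W$ and $1/W$ are bounded, so $d_h/W$ ranges over the same class as $d_h$.

Take a countable uniformly dense family of compactly supported continuous functions of $\mathbf y^-$. It is dense in $L^2$ of every probability law. For each $(x,a)$, choose the best of its first $J$ members, which is a measurable choice. Letting $J\to\infty$ and using dominated convergence shows that

$$\inf_h\operatorname{Var}(\phi+d_h)=\sigma_*^2.$$

Let $s_1$ be the residual of $W\bar e$ after projection on the closed span of the $d_h$. Then $E(s_1\mid X,A)=0$, $E(s_1d_h)=0$ and $E(s_1W\bar e)=Es_1^2$. The variable $s=s_0+s_1$ has variance $\sigma_*^2$.

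*Step 2: A path inside $\mathcal M$.* For real $\tau$, let $\nu_\tau$ be the measure with density $(1+\tau s_1)_-$ with respect to $P_{a,x}$. Its mass $m_\tau(x,a)$ satisfies

$$Em_\tau\le\tau^2E(s_1^2;|\tau s_1|>1)=o(\tau^2).$$

Let $\mathsf C$ push a measure forward under cyclic rotation of the $T$ periods. Consider

$$(1+\tau s_1)_+P_{a,x}+\sum_{j=1}^{T-1}\mathsf C^j\nu_\tau=(1+\tau s_1)P_{a,x}+\sum_{j=0}^{T-1}\mathsf C^j\nu_\tau .\tag{9}$$

The left side is nonnegative. On the right, the first term has equal $\mathbf Y^-$ and $\mathbf Y^+$ marginals for almost every $(x,a)$, because $s_1$ is orthogonal to all $d_h$. The sum has the same property because it is rotation invariant.

Divide (9) by its mass $1+Tm_\tau$ and use it as the conditional outcome law. Keep $\pi$ unchanged. Give $X$ the relative density $c_\tau\{1+\tanh(\tau s_0)\}$, whose normalizing constant is $c_\tau=1+o(\tau)$. This defines $P_\tau\in\mathcal M$.

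The law $P_\tau$ is within $o(\tau^2)$ in total variation of the measure with relative density

$$p_\tau=c_\tau\{1+\tanh(\tau s_0)\}(1+\tau s_1)_+ .$$

The ratio $(\sqrt{p_\tau}-1)/\tau$ tends pointwise to $s/2$ and is dominated by a multiple of $1+|s_0|+|s_1|$. Hence the path is differentiable in quadratic mean with score $s$.

*Step 3: The derivative of the estimand.* Rotation leaves $\bar Y$ unchanged, so

$$Q_{a,\tau}(X)-Q_a(X)=\frac{E[\{\tau s_1+T(1+\tau s_1)_-\}\bar e\mid X,A=a]}{1+Tm_\tau(X,a)}.$$

After division by $\tau$, this tends to $E(s_1\bar e\mid X,A=a)$. It is dominated by $(T+1)E(|s_1\bar e|\mid X,A=a)$, which is integrable by overlap. Therefore

$$\frac{d}{d\tau}\theta(P_\tau)\Big|_{\tau=0}=Es_0^2+E(s_1W\bar e)=\sigma_*^2.$$

The convolution theorem (van der Vaart, 1998, Theorem 25.20) applies to any estimator that is regular along a path with information $i>0$ and estimand derivative $\dot\theta$. It says that the limit law is $\mathcal N(0,\dot\theta^2/i)$ convolved with another law. Here $i=\dot\theta=\sigma_*^2$, which proves (i). The case $\sigma_*^2=0$ is trivial.

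*Step 4: The estimator.* The $\mathbf d_i$ are bounded and centered, and lie almost surely in the range of $\operatorname{Cov}(\mathbf d)$. On that range their sample covariance has an invertible limit. Under (ii), therefore, $\hat\beta=O_p(1)$ and $\hat\beta^\top\bar{\mathbf d}=o_p(1)$.

Under (iii), $\hat\beta$ converges to the population slope $\beta$. The central limit theorem then gives the normal limit with $\sigma_J^2=\operatorname{Var}(\phi-\beta^\top\mathbf d)$. Density of the $h_j$ and Step 1 give $\sigma_J^2\downarrow\sigma_*^2$. ∎

### A.2 Proof of Lemma 2 (The Bound for a Markov Chain)

Allowing $h$ to depend on the latent states can only lower the infimum, and changes nothing if the outcomes determine those states. We compute this lower infimum.

Let $\mathsf G=(1-\mathsf P)^{-1}$, so that $\mathsf K=\mathsf G+\mathsf G^*-1$. For every $g\in\mathcal H$,

$$\langle g,\mathsf Kg\rangle=\|\mathsf Gg\|^2-\|\mathsf P\mathsf Gg\|^2\ge0.$$

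Now set $g=(\mathsf K+T-1)^{-1}f$ and

$$\psi=(\mathsf G^*g)(Z_1)+\sum_{t=2}^{T-1}g(Z_t)+(\mathsf Gg)(Z_T).$$

The $T$ functions in this expression sum to $f$. By (7), $\psi$ differs from each of $T^{-1}\sum_tf(Z_t)$ and $f(Z_1)$ by a variable of the form $h(Z^+)-h(Z^-)$.

The Markov property, applied forward and backward, gives $E(\psi\mid Z^-)=\Psi(Z^-)$ and $E(\psi\mid Z^+)=\Psi(Z^+)$ with the same function

$$\Psi(z_1,\dots,z_{T-1})=(\mathsf P^*\mathsf G^*g)(z_1)+\sum_{t<T}g(z_t)+(\mathsf P\mathsf Gg)(z_{T-1}).$$

So $\psi$ is orthogonal to every $h(Z^+)-h(Z^-)$. The infimum is therefore

$$E\psi^2=E\{f(Z_1)\psi\}=\Big\langle f,\ \mathsf G^*g+\sum_{j=1}^{T-2}\mathsf P^jg+\mathsf P^{T-1}\mathsf Gg\Big\rangle=\langle f,\mathsf Kg\rangle .\qquad∎$$

### A.3 Proof of Theorem 3 (Reversible Dynamics)

*Step 1: Spectral reduction.* Let $\gamma\ge1$ be the maximum in the theorem. For a positive $r$-Markov law, let $\mu$ be the spectral measure of $f$ under $\mathsf P$. It is supported on $[0,r]$, and $\operatorname{Cov}(\bar Y_s,\bar Y_t)=\int\lambda^{|s-t|}d\mu$. By Lemma 2,

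$$\operatorname{Var}\bar Y=\int V_{\rm mean}\,d\mu\le\gamma\int V_{\rm gls}\,d\mu\le\gamma\,v(P).$$

For a mixture indexed by $U$, each $d_h$ has mean zero given $U$. Hence

$$\operatorname{Var}(\bar Y+d_h)=\operatorname{Var}E(\bar Y\mid U)+E\operatorname{Var}(\bar Y+d_h\mid U)\ge\gamma^{-1}\operatorname{Var}\bar Y .$$

Replacing $v(P_{a,X})$ by $\operatorname{Var}(\bar Y\mid A=a,X)$ in (4) gives $\sigma^2_{\rm GEE}$. Thus $\sigma^2_{\rm GEE}\le\gamma\sigma_*^2$.

*Step 2: The scalar inequality.* This is the linear problem of Chipman et al. (1968), for which we include a proof. The ratio is 1 at $\lambda=0$. For $0<\lambda<1$, put $u=(1-\lambda)/\lambda$ and $x=Tu$. From (2),

$$\frac{V_{\rm mean}(\lambda)}{V_{\rm gls}(\lambda)}=\Big(1+\frac2x\Big)\Big(1-\frac2{1+\lambda}\cdot\frac{1-\lambda^T}x\Big).\tag{10}$$

It suffices to show that $(1-e^{-Tu})/(1-\lambda^T)\le2/(1+\lambda)$.

Up to a factor free of $T$, the left side is $\sum_{j<T}e^{-ju}/\sum_{j<T}\lambda^j$. This is a weighted average of the sequence $(e^{-u}/\lambda)^j$, which decreases because $e^{-u}\le1/(1+u)=\lambda$. The left side is thus nonincreasing in $T$. At $T=2$ the claim reads $e^{-2u}\ge(1-u)/(1+u)$. This is trivial for $u\ge1$ and follows from $\operatorname{artanh}u\ge u$ otherwise.

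*Step 3: Sharpness.* Under Assumption 3, take $\mathbf e_t=Z_t\mathbf 1$ for a standard Gaussian AR(1) chain with coefficient $\lambda\in[0,r]$. This law is positive $r$-Markov, and $\mathsf Pf=\mathsf P^*f=\lambda f$. Lemma 2 gives $v=V_{\rm gls}(\lambda)$, so $\gamma$ is attained. Taking $\lambda=T/(T+x)$ and $T\to\infty$ in (10) shows that $\Gamma$ cannot be lowered. ∎

### A.4 Proof of Theorem 4 (General Latent Dynamics)

Scale so that $\operatorname{Var}\varepsilon_t=1$. By (1) and (5), we must show that $\inf v=V_*(\rho,r)$. Write

$$p_r(\omega)=\sum_{j\in\mathbb Z}r^{|j|}e^{ij\omega}=\frac{1-r^2}{1-2r\cos\omega+r^2}$$

for the Poisson kernel.

*Step 1: Dilation.* We use the theorem of Sz.-Nagy (1953). For a contraction $\mathsf A$ on a complex Hilbert space, there is a unitary operator $\mathsf S$ on a larger space such that $\langle\mathsf A^jg,g'\rangle=\langle\mathsf S^jg,g'\rangle$ for all $j\ge0$ and all $g,g'$ in the original space.

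Apply it to $\mathsf P/r$ on the complexification of $\mathcal H$. Then $\mathsf K$ is the compression of $p_r(\mathsf S)$ to $\mathcal H$. Let $\mu$ be the spectral measure of $f$ under $\mathsf S$. It is a probability measure on the circle with real moments $m_j=r^{-j}\langle\mathsf P^jf,f\rangle$. In particular, $m_j=q^j$ for $0\le j\le T-1$.

In the identity

$$\langle f,(\mathsf K+T-1)^{-1}f\rangle=\sup_{g\in\mathcal H}\big\{2\operatorname{Re}\langle f,g\rangle-\langle g,(\mathsf K+T-1)g\rangle\big\},$$

replace $\mathsf K$ by $p_r(\mathsf S)$ and let $g$ range over the larger space. This bounds the left side by $\int(p_r+T-1)^{-1}d\mu$. Since $\mathsf K(\mathsf K+T-1)^{-1}=1-(T-1)(\mathsf K+T-1)^{-1}$, Lemma 2 gives

$$v\ge\int\frac{p_r}{p_r+T-1}\,d\mu=\frac{1-r^2}\Delta\int p_z\,d\mu.\tag{11}$$

To check the equality, put $\alpha=T+(T-2)r^2$ and $\beta=(T-1)r$. The first integrand is $(1-r^2)/(\alpha-2\beta\cos\omega)$. Also $\Delta^2=\alpha^2-4\beta^2$, and $z\in(0,1)$ satisfies $\beta(z^{-1}+z)=\alpha$ and $\beta(z^{-1}-z)=\Delta$.

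*Step 2: The moment problem.* We use the first step of the algorithm of Schur (1917). The function $H(\zeta)=1+2\sum_{j\ge1}m_j\zeta^j$ has positive real part in the unit disc, and $H(z)=\int p_z\,d\mu$. By the Schwarz lemma,

$$H(\zeta)=\frac{1+\zeta b(\zeta)}{1-\zeta b(\zeta)}$$

for an analytic function $b$ with $|b|\le1$ that is real on the real axis.

If $q=1$, then $\mu$ is the point mass at $\omega=0$ and $b\equiv1=b_*$. If $q<1$, the moment constraints give $b(\zeta)=q+O(\zeta^{T-1})$. Applying the Schwarz lemma to $(b-q)/(1-qb)$ yields

$$\frac{b(z)-q}{1-qb(z)}\ge-z^{T-1},$$

that is, $b(z)\ge b_*$. With (11), this proves $v\ge V_*(\rho,r)$.

*Step 3: Nearly extremal measures.* Let $q<1$ and $0<\gamma<1$. Define

$$b_\gamma(\zeta)=\frac{q-\gamma\zeta^{T-1}}{1-q\gamma\zeta^{T-1}},\qquad H_\gamma(\zeta)=\frac{1+\zeta b_\gamma(\zeta)}{1-\zeta b_\gamma(\zeta)}=1+2\sum_{j\ge1}\tilde m_j\zeta^j.$$

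This function is analytic, with positive real part, on a neighborhood of the closed disc. Also $\tilde m_j=q^j$ for $j\le T-1$. For all large $D\ge T$, the polynomial $p(\omega)=1+2\sum_{j=1}^D\tilde m_j\cos j\omega$ is therefore positive.

Put $M=2D+2$. Let $\mu_D$ place mass $p(\omega_l)/M$ at $\omega_l=(2l+1)\pi/M$ for $0\le l<M$. Because $\sum_le^{ij\omega_l}=0$ for $0<|j|<M$, this is a probability measure with moments $\tilde m_j$ up to order $D$. It is symmetric and has no atom at $0$ or $\pi$. All its moments are bounded by 1, so $\int p_z\,d\mu_D\to H_\gamma(z)$ as $D\to\infty$.

*Step 4: Realization by a chain.* On $\mathbb Z/2M\mathbb Z$, let $Z_{t+1}=Z_t+1$ with probability $r$, and otherwise draw $Z_{t+1}$ uniformly. This is a rotating version of the hold-or-refresh chain used by León and Perron (2004). Its stationary law is uniform. On centered functions $\mathsf P=r\mathsf S$, where $\mathsf S$ is the unitary shift. Define

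$$f(y)=\sum_{0\le l<M/2}2\sqrt{p(\omega_l)/M}\,\cos(\omega_ly+\vartheta_l).$$

For any phases $\vartheta_l$, this function is centered and has spectral measure $\mu_D$ under $\mathsf S$.

For $y\ne y'$, the difference $f(y)-f(y')$ is a constant plus a nonconstant sinusoid in $\vartheta_0$. So $f$ is injective for all but finitely many $\vartheta_0\in[0,2\pi)$. Choose such a phase and set $\mathbf e_t=f(Z_t)\mathbf 1$. The lag-$j$ correlation is $r^jq^j=\rho^j$ for $j\le T-1$, and equality holds in both Lemma 2 and (11). Letting $D\to\infty$ and then $\gamma\uparrow1$ gives $v\to V_*(\rho,r)$.

*Step 5: The endpoints.* At $r=\rho$, (11) gives $V_*=p_r(0)/\{p_r(0)+T-1\}=V_{\rm gls}(\rho)$, which the Gaussian AR(1) chain attains. As $r\uparrow1$, the factor $(1-r^2)/\Delta$ tends to zero. The other factor in (6) is at most $(1+q)/(1-q)$, because $b_*\le q$, so it stays bounded. ∎

### A.5 Proof of Theorem 5 (Linear Dynamics)

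The deviations are stationary and independent of $(\varepsilon_t)$. Taking the conditional expectation given $(\varepsilon_t)$ therefore maps $h(\mathbf e^+)-h(\mathbf e^-)$ to some $\tilde h(\varepsilon^+)-\tilde h(\varepsilon^-)$, and it does not increase the variance that defines $v$. So we may assume $n=1$.

Let $\psi=\sum_tw_t\varepsilon_t$ with the weights (1) at $\lambda=\rho$. Then

$$\psi=\sum_{j\ge0}u_j\eta_{T-j},\qquad 0\le u_j\le C\rho^j,\qquad\sum_ju_j=\frac1{1-\rho},\qquad\sum_ju_j^2=c:=\frac1{(1-\rho)^2T_\rho}.$$

The last identity follows from (2). Thus $R=c\sigma_\eta^2/v$. The positive constants $C,c_0,c_1$ depend only on $\rho$ and $T$.

*Step 1: Part (i).* By (7), $R=1$ exactly when $\psi$ is orthogonal to every $d_h$. For Gaussian innovations this holds: $\operatorname{Cov}(\psi,\varepsilon_t)$ is constant in $t$, so $(\psi,\varepsilon^-)$ and $(\psi,\varepsilon^+)$ have the same law.

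Conversely, orthogonality to every $h(\varepsilon_2)-h(\varepsilon_1)$ forces $E(\psi\mid\varepsilon_1=y)=E(\psi\mid\varepsilon_2=y)$ for almost every $y$. After multiplication by $T-(T-2)\rho$, the two sides are $(1+\rho)y$ and $E(\varepsilon_1\mid\varepsilon_2=y)+y$. Hence $E(\varepsilon_1\mid\varepsilon_2)=\rho\varepsilon_2$.

Let $\chi$ and $\chi_\eta$ be the characteristic functions of $\varepsilon_1$ and $\eta$. Then

$$\chi(u)=\chi(\rho u)\chi_\eta(u),\qquad\chi'(\rho u)\chi_\eta(u)=\rho\chi'(u).$$

Near zero, $g=\chi'/\chi$ therefore satisfies $g(\rho u)=\rho g(u)$. So $g(u)=\lim_j\rho^{-j}g(\rho^ju)=-u\operatorname{Var}\varepsilon_1$. It follows that $\chi$, and then $\chi_\eta$, agrees with a Gaussian characteristic function near zero. The normal law is determined by its moments, so $\eta$ is Gaussian.

*Step 2: The upper bound in (ii).* Scale so that $\sigma_\eta=1$, and let $\ell=-p_\eta'/p_\eta$. Finite information gives $E\ell(\eta)=0$, $E\ell(\eta)^2=\mathcal I$, and $E\{\ell(\eta)g(\eta)\}=Eg'(\eta)$ for smooth $g$ with bounded derivative. Put

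$$S=(1-\rho)\sum_{t=2}^T\ell(\eta_t)+(1-\rho^2)\sum_{j\ge0}\rho^j\ell(\eta_{1-j}).$$

Shifting each innovation by its coefficient in $S$ shifts each of $\varepsilon_1,\dots,\varepsilon_T$ by 1. Hence $E\{SG(\varepsilon)\}=E\sum_t\partial_tG(\varepsilon)$ for smooth $G$ with bounded gradient.

In particular $E(S\bar\varepsilon)=1$. By stationarity, $E(Sd_h)=0$ for smooth compactly supported $h$, and by density for all $h$. Finally,

$$ES^2=\mathcal I\{(T-1)(1-\rho)^2+1-\rho^2\}=\mathcal I/c.$$

So (8) gives $R\le\mathcal I$.

*Step 3: The upper bound in (iii).* Keep $\sigma_\eta=1$. We first show that

$$\|E(\eta_{1-j}\mid\varepsilon_1)\|_2\le\rho^j\sqrt{\mathcal I\kappa},\qquad j\ge1.\tag{12}$$

Write $\varepsilon_1=\rho^j\eta_{1-j}+\eta_1+\xi$, with three independent terms. For bounded $g$, let

$$g_1(u)=Eg(\rho^ju+\eta_1+\xi),\qquad g_2(u)=\{Eg^2(\rho^ju+\eta_1+\xi)\}^{1/2}.$$

Since $\|(\sqrt{p_\eta})'\|_2^2=\mathcal I/4$, two translates of $\sqrt{p_\eta}$ at distance $a$ differ by at most $a\sqrt{\mathcal I}/2$ in $L^2$. Factoring the difference of the translated densities and applying the Cauchy–Schwarz inequality gives

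$$|g_1(u)-g_1(u')|\le\tfrac12\rho^j\sqrt{\mathcal I}\,|u-u'|\{g_2(u)+g_2(u')\}.$$

With $\eta'$ an independent copy of $\eta$,

$$\begin{aligned}|E\{\eta_{1-j}g(\varepsilon_1)\}|&=\tfrac12\big|E[(\eta-\eta')\{g_1(\eta)-g_1(\eta')\}]\big|\\&\le\tfrac12\rho^j\sqrt{\mathcal I}\,E\{(\eta^2+1)g_2(\eta)\}\\&\le\tfrac12\rho^j\sqrt{\mathcal I(\kappa+3)}\,\|g(\varepsilon_1)\|_2 .\end{aligned}$$

As $\kappa\ge1$, this proves (12).

Consequently the series

$$S=\sum_{t\le T}E(\eta_t\mid\varepsilon_1,\dots,\varepsilon_T)=\sum_{t=2}^T\eta_t+\sum_{j\ge0}E(\eta_{1-j}\mid\varepsilon_1)$$

converges absolutely in $L^2$. We have $E\{Sh(\varepsilon^\pm)\}=\sum_{t\in\mathbb Z}E\{\eta_th(\varepsilon^\pm)\}$, and these two sums agree after a shift of index. Thus $S$ is orthogonal to every $d_h$. Also $E(S\bar\varepsilon)=1/(1-\rho)$.

The terms with $j<L$ together have norm at most $\|\sum_{j<L}\eta_{1-j}\|_2=\sqrt L$. By (12), the terms with $j\ge L$ together have norm at most $\rho^L\sqrt B/(1-\rho)\le1/(1-\rho)$. Hence

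$$ES^2\le T-1+\{\sqrt L+(1-\rho)^{-1}\}^2,$$

and (8) gives $R\le ES^2/T_\rho$.

*Step 4: The construction.* Let $\eta_t=J_t-p+\delta G_t$, where the $J_t$ are Bernoulli$(p)$, the $G_t$ are standard normal, and all are independent. Put

$$y_t=\varepsilon_t+\frac p{1-\rho}=\sum_{j\ge0}\rho^j(J_{t-j}+\delta G_{t-j}).$$

Now let $L$ be any large integer. Set $\tilde u_j=L^{-1}\sum_{l<L}u_l$ for $j<L$, and $\tilde u_j=u_j$ otherwise. Then

$$a_L:=\sum_j\tilde u_j^2\le\frac1{(1-\rho)^2L}+C\rho^{2L}.$$

Let $H_j=\sum_{l\le j}(\tilde u_l-u_l)$, with $H_{-1}=0$. Then $|H_j|\le1/(1-\rho)$, and $H_j=0$ for $j\ge L-1$. Define $h=H_j$ on $(\rho^{j+1/2},\rho^{j-1/2}]$ for $0\le j<L$, and $h=0$ elsewhere.

Put $c_0=(1-\sqrt\rho)/3$. Let $\mathcal E$ be the event that both of the following hold:

- At most one of $J_{T-2L},\dots,J_T$ equals 1.
- The Gaussian parts of $y_{T-1}$ and $y_T$ are at most $c_0\rho^L$ in absolute value.

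A union bound gives

$$\Pr(\mathcal E^c)\le C\{L^2p^2+\exp(-c_1\rho^{2L}/\delta^2)\}.$$

Shocks before time $T-2L$ contribute at most $\rho^{2L}/(1-\rho)\le c_0\rho^L$ to $y_{T-1}$ and $y_T$. On $\mathcal E$, each of these two values is therefore within $2c_0\rho^L$ of $\rho^j$ if the single recent shock has age $j\ge0$ at that time. It is within $2c_0\rho^L$ of zero if no recent shock has occurred by then. Since $2c_0<1-\sqrt\rho\le\rho^{-1/2}-1$, the function $h$ equals $H_j$ in the first case and 0 in the second. Thus, on $\mathcal E$,

$$h(y_T)-h(y_{T-1})=\sum_{j<L}(\tilde u_j-u_j)J_{T-j}.$$

Both sides are always bounded by $2/(1-\rho)$. Using $\psi+h(y_T)-h(y_{T-1})$ in the definition of $v$, we obtain

$$\sqrt v\le\{c\delta^2+p(1-p)a_L\}^{1/2}+C\{L^2p^2+\exp(-c_1\rho^{2L}/\delta^2)\}^{1/2}.\tag{13}$$

In the trial, this corresponds to the single added moment condition $W\{h(y_T)-h(y_{T-1})\}$. Also, convolution does not increase Fisher information, so $\mathcal I\le\sigma_\eta^2/\delta^2$.

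*Step 5: Sharpness in (ii).* The Gaussian law settles $B=1$. For $B>1$, take $\delta^2=p(1-p)/(B-1)$. Then $\sigma_\eta^2=B\delta^2$ and $\mathcal I\le B$. As $p\to0$ with $L$ fixed, (13) gives

$$\liminf R\ge\frac{cB}{c+(B-1)a_L}.$$

The right side tends to $B$ as $L\to\infty$.

*Step 6: Sharpness in (iii).* Take $p=L^{-4}$ and $\delta=\rho^L/L$. As $L\to\infty$, both $\sigma_\eta^2$ and $E\eta^4$ are asymptotic to $p$. Hence, for large $L$,

$$\mathcal I\kappa\le\frac{E\eta^4}{\delta^2\sigma_\eta^2}\le2L^2\rho^{-2L}.$$

In (13), the terms $\delta^2$, $L^2p^2$ and $e^{-c_1L^2}$ are all $o(p/L)$. Therefore $R\ge\{1-o(1)\}L/T_\rho$. The largest $L$ with $2L^2\rho^{-2L}\le B$ is asymptotic to $\log B/\{2\log(1/\rho)\}$. This matches the bound of Step 3.

*Step 7: Part (iv).* Here $|\varepsilon_t-\eta_t|\le\rho/(1-\rho)<1$. So $\eta_t=\operatorname{sign}\varepsilon_t$ and $\varepsilon_{t-1}=(\varepsilon_t-\eta_t)/\rho$. By iteration, $\eta_{t-j}=g_j(\varepsilon_t)$ for bounded functions $g_j$ that do not depend on $t$. With $h=\sum_{j<L}H_jg_j$,

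$$\psi+h(\varepsilon_T)-h(\varepsilon_{T-1})=\sum_j\tilde u_j\eta_{T-j}.$$

Hence $v\le a_L$ for every $L$, and $v=0$. ∎
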